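# Certifying reliability from a single trial in FitzHugh-Nagumo neurons and dissipatively coupled networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two responses of a FitzHugh-Nagumo neuron to a common input are known to approach each other while both lie in the same contraction region, $v<-1$ or $v>1$. This paper asks what follows when only one response is known to lie there. For an isolated neuron with recovery parameters $0<b<1$ and $0<\varepsilon<1/b$, one response suffices: if it remains in a contraction region, it attracts every other response, whatever the input. Convergence is exponential, with explicit constants, when the response keeps a positive distance from the boundary. This gives a sufficient dwell-time condition that can be read off one voltage trace. The answer changes for networks of $n$ identical neurons, each with its own input, whose linear voltage coupling has a negative semidefinite symmetric part. Let $\theta_n$ be the infimum of the levels $\theta$ such that, in every such network, a response with all $|v_i|\ge\theta$ at all times attracts all others. Then $\sqrt{1-b\varepsilon}\le\theta_1\le1$, whereas $2-\theta_n$ is of exact order $1/n$ as $n\to\infty$. The limiting level $2$ cannot be lowered by restricting to constant inputs: for every $\theta\in(1,2)$, there is such a network in which a resting state with all voltages equal to $-\theta$ coexists with a stable spiking limit cycle.

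## 1 Introduction

A neuron is reliable when repetitions of a stimulus produce the same response (Mainen and Sejnowski, 1995). In a deterministic model, this means that solutions driven by a common input forget their initial conditions. Contraction analysis (Lohmiller and Slotine, 1998) is a natural tool for proving this property. For the FitzHugh-Nagumo (FHN) model, Bin, Cecconi and Marconi (2025) showed that the half-planes $v<-1$ and $v>1$ are contraction regions: two solutions get closer as long as both lie in the same one. They derived a dwell-time criterion from this fact, and identified $2^n$ analogous regions for networks of $n$ neurons.

These criteria require knowing where all the compared solutions are, whereas a recording or a simulation supplies one solution at a time. This raises the question studied here. *If one trial stays in a contraction region, must every other trial converge to it?* Excitability makes the answer unclear, because an unobserved trial may fire while the observed one is silent.

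The earlier results closest to this question are of three kinds. *(i)* Some concern special inputs. For constant inputs, there are classical conditions excluding limit cycles (Kaumann and Staude, 1983; Sugie, 1991) and Lyapunov estimates of stability regions (Kostova et al., 2004). For sparse impulse trains, Cecconi et al. (2026) prove contraction of conductance-based models. *(ii)* Some are local, being based on linearization along a reference (Lee et al., 2022) or on small contracting rectangles (Rodríguez and Cerpa, 2026). *(iii)* The standard quadratic estimate for the difference of two solutions, familiar from synchronization theory (e.g., Steur et al., 2009), is global and holds for every input. As recalled in Section 2.2, however, it needs the observed voltage to satisfy $|v|>2$. This excludes even the resting voltage, about $-1.2$, of FitzHugh's standard neuron.

This paper shows that, for an isolated neuron in the usual parameter range, $2$ can be replaced by $1$. The question therefore has a positive answer for arbitrary inputs and initial conditions. The proof converts the first integral used in the theory of canards (Krupa and Szmolyan, 2001) into a global Lyapunov function for the difference of two trials.

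For networks, the answer is negative even when the neurons are identical and the coupling is dissipative, in which case the contraction regions still begin at $|v_i|=1$. If each neuron has its own input, the level that a single trial must keep to certify reliability in all such networks tends to $2$, at rate $1/n$. If the size is unrestricted, no level below $2$ suffices even for a constant common input.

Sustained activity in coupled excitable units is itself classical. The waves of the FHN cable (Hastings, 1976) are constructed for resting voltages between $-\sqrt3$ and $-1$ in the present scaling, $-\sqrt3$ being the equal-area point of the cubic. The networks built here use non-symmetric coupling to sustain stable spiking for every resting voltage in $(-2,-1)$, and no dissipative coupling can do so below $-2$.

Section 2 treats the isolated neuron, Section 3 treats networks, and Section 4 draws consequences for regulation. Section 5 discusses what remains open. The proofs are in the appendices.

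Throughout, $|\cdot|$ is the Euclidean norm and $K_{\rm sym}:=\frac12(K+K^\top)$. The symbols $\prec$ and $\preceq$ denote the usual orders on symmetric matrices. Inputs are locally essentially bounded, solutions are meant in the Carathéodory sense, and differential inequalities hold almost everywhere. Scalar functions act on vectors componentwise.

## 2 Single Trials and Reliability

### 2.1 Single-Trial Notions

The state of a system of $n\ge1$ neurons is $x=(v,w)\in\mathbb R^n\times\mathbb R^n$. Distances are measured in the metric of Bin et al. (2025),
$$d(x,x')^2:=\tfrac12|v-v'|^2+\tfrac1{2\varepsilon}|w-w'|^2 .$$
Once the input is fixed, a solution is called a *trial*. One trial $\bar x=(r,\bar w)$ is singled out as the *reference*. It is *globally attractive* if $d(x(t),\bar x(t))\to0$ for every trial $x$. In that case all trials converge to one another, so the response to the input is reliable. The shorthand $d(t):=d(x(t),\bar x(t))$ is used below.

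### 2.2 Single-Trial Contraction of FitzHugh-Nagumo Models

The isolated neuron is
$$\dot v=v-\tfrac13v^3-w+u,\qquad \dot w=\varepsilon(v-bw+a),\tag{1}$$
where, throughout the paper,
$$a\in\mathbb R,\qquad 0<b<1,\qquad 0<\varepsilon<1/b.\tag{2}$$
For $\mu\ge0$, let $\lambda(\mu):=\min\{\mu,b\varepsilon\}$ and
$$C_\downarrow(\mu):=\{v\le-\sqrt{1+\mu}\},\qquad C^\uparrow(\mu):=\{v\ge\sqrt{1+\mu}\}.$$
Theorem 1 of Bin et al. (2025) states that, for $\mu>0$, $d$ decays at rate $\lambda(\mu)$ while both trials lie in the same one of these sets.

The errors $y:=v-r$ and $z:=w-\bar w$ obey
$$\dot y=-qy-z,\qquad \dot z=\varepsilon(y-bz),\tag{3}$$
with
$$\begin{aligned}q=q(r,y)&:=r^2-1+ry+\tfrac13y^2\\&=\tfrac14r^2-1+\tfrac13\big(y+\tfrac32r\big)^2=\tfrac1{12}y^2-1+\big(r+\tfrac12y\big)^2.\end{aligned}\tag{4}$$
Hence $\frac{\mathrm d}{\mathrm dt}d^2=-qy^2-bz^2$. When $|r|>2$, every trial approaches the reference. When $|r|<2$, a trial with $y=-3r/2\neq0$ and $z=0$ moves away from it. The next theorem shows that this growth is transient if the reference stays in a contraction region.

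**Theorem 1.** *Let $\mu\ge0$ and $M:=(100/(b\varepsilon))^{5/2}$. Suppose that a reference trial of (1) lies in $C_\downarrow(\mu)$ throughout $[t_0,t_1]$, or in $C^\uparrow(\mu)$ throughout $[t_0,t_1]$. Then every trial satisfies*
$$d(t)\le M e^{-\lambda(\mu)(t-t_0)/12}\,d(t_0),\qquad t\in[t_0,t_1].\tag{5}$$
*If the reference remains in that set for all $t\ge t_0$, it is globally attractive, also when $\mu=0$.*

The proof is in Appendix A. The constants depend neither on the input nor on the initial conditions. The factor $12$ matters only during the transient: if the reference stays forever in $C_\downarrow(\mu)$ with $\mu>0$, each trial eventually stays in $C_\downarrow(\mu')$ for any $\mu'\in(0,\mu)$, and then converges at rate $\lambda(\mu')$.

A spiking reference leaves the contraction regions repeatedly. Theorem 1 then gives a dwell-time condition involving the reference alone.

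**Proposition 1.** *Let $\mu>0$. Suppose that $[t_0,t_1]$ contains $k$ non-overlapping intervals, of total length $\Delta$, on which $r^2\ge1+\mu$. Then every trial satisfies $d(t_1)\le\alpha\,d(t_0)$, where*
$$\alpha:=M^k\exp\!\big(t_1-t_0-(1+\lambda(\mu)/12)\Delta\big).$$

The proof is in Appendix B. When $\alpha<1$, one voltage trace certifies contraction toward the reference from the whole state space.

### 2.3 Sharpness of the Level

Let $0<\theta<\sqrt{1-b\varepsilon}$, and choose the constant input for which (1) has an equilibrium with $v=-\theta$. The Jacobian there has trace $1-\theta^2-b\varepsilon>0$ and determinant $\varepsilon(1-b+b\theta^2)>0$. This reference is a source and attracts no other trial. Thus the level $1$ in Theorem 1 cannot be lowered below $\sqrt{1-b\varepsilon}$, which is about $0.967$ for the standard values $b=0.8$ and $\varepsilon=0.08$. In particular, $1$ is the smallest level valid for all parameters (2).

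## 3 Single Trials in Linearly-Coupled FitzHugh-Nagumo Networks

Consider $n$ identical neurons,
$$\dot v_i=v_i-\tfrac13v_i^3-w_i+u_i+\sum_{j=1}^nk_{ij}v_j,\qquad \dot w_i=\varepsilon(v_i-bw_i+a).\tag{6}$$
A weighted common input and constant coupling biases, as in Bin et al. (2025), are particular choices of the $u_i$. The matrix $K=(k_{ij})$ is called *dissipative* if $K_{\rm sym}\preceq0$. Examples are symmetric gap junctions and skew-symmetric excitatory-inhibitory couplings. For dissipative $K$, Theorem 2 of Bin et al. (2025) gives contraction on each of the $2^n$ components of $\{v_i^2\ge1+\mu\text{ for all }i\}$, for every $\mu>0$.

The errors obey (3) componentwise, with $q_i:=q(r_i,y_i)$ and with $Ky$ added to $\dot y$. For dissipative $K$,
$$\frac{\mathrm d}{\mathrm dt}d^2\le-\sum_{i=1}^n\big(q_iy_i^2+bz_i^2\big).\tag{7}$$

Call a level $\theta>0$ *certifying for $n$ neurons* if, for every dissipative $K$ and all inputs, every reference with $|r_i(t)|\ge\theta$ for all $i$ and all $t\ge0$ is globally attractive. Let $\theta_n$ be the infimum of the certifying levels. By (4) and (7), every level above $2$ is certifying.

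The proof of Theorem 1 uses only lower bounds on $q$, so it also covers a self-coupling $k_{11}\le0$. Together with Section 2.3, this gives
$$\sqrt{1-b\varepsilon}\le\theta_1\le1 .$$
The next theorem describes how the level changes with the size of the network.

**Theorem 2.** *Fix parameters satisfying (2).*

*(i) Let $n\ge2$ and $\theta>0$ satisfy $\theta^2<4\big(1-\frac1{bn}\big)$. There are a skew-symmetric $K$ and smooth periodic inputs $u_1,\dots,u_n$ for which (6) has two distinct periodic trials of the same period, one of which has $v_i(t)\le-\theta$ for all $i$ and $t$.*

*(ii) Let $0<c<1/(b+\frac13)$. For all sufficiently large $n$, the level $2\sqrt{1-c/n}$ is certifying for $n$ neurons.*

*Consequently, as $n\to\infty$,*
$$\frac{1-o(1)}{(b+\frac13)\,n}\le 2-\theta_n\le\frac{1+o(1)}{b\,n}.\tag{8}$$

The proof is in Appendix C. For $b=0.8$, part (i) shows that Theorem 1 already fails for two neurons, at every level below $\sqrt{3/2}$.

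The mechanism behind part (i) is a sharing of recovery. An isolated neuron cannot stay excited, because its recovery variable builds up. A network can pass one excitation quickly from neuron to neuron. Each recovery variable is then charged for only a fraction $1/n$ of the time, and the excitation behaves as in a single neuron with $b$ replaced by $nb$.

In part (i), this transfer is timed by the inputs. The next theorem shows that a large network needs no external timing, and that the activity can be stable.

**Theorem 3.** *Fix parameters satisfying (2) and $\theta\in(1,2)$. There are $n$ and $K\in\mathbb R^{n\times n}$ with $K_{\rm sym}\prec0$ such that the network*
$$\dot v_i=v_i-\tfrac13v_i^3-w_i+u+\sum_{j=1}^nk_{ij}(v_j+\theta),\qquad\dot w_i=\varepsilon(v_i-bw_i+a),$$
*with the constant input $u=\theta-\theta^3/3+(a-\theta)/b$, has both of the following:*

- *a locally exponentially stable equilibrium with $v_i=-\theta$ for all $i$;*
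- *an exponentially orbitally stable periodic orbit along which some neurons alternate between $v_i<-1$ and $v_i>1$.*

The proof is in Appendix D. The equilibrium lies in the interior of a contraction region and, by Theorem 1, is globally attractive when the coupling is removed. With the coupling present, an open set of initial conditions produces spikes forever.

## 4 Implications for Regulation

Bin et al. (2025) relate reliability to regulation through two steps: the desired behavior is made a solution, and contraction makes that solution attractive. For an isolated neuron, the second step can now be checked on the target alone.

**Corollary 1.** *Let $r:[0,\infty)\to\mathbb R$ be locally Lipschitz and let $\mu>0$. Suppose that $[0,\infty)$ splits into alternating intervals of two kinds: intervals of length at most $T_{\rm s}$, on which $r$ is arbitrary, and intervals of length at least $T_{\rm r}$, on which $r^2\ge1+\mu$. Assume*
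$$T_{\rm r}>12\,(T_{\rm s}+\log M)/\lambda(\mu).$$
*Let $\bar w$ be any solution of $\dot{\bar w}=\varepsilon(r-b\bar w+a)$. Then the open-loop input $u=\dot r-r+\frac13r^3+\bar w$ makes $v-r$ tend to zero exponentially from every initial state of (1).*

Indeed, $(r,\bar w)$ is a trial. By Proposition 1, an interval of the first kind followed by one of the second kind, of length $T\ge T_{\rm r}$, multiplies $d$ by at most $Me^{T_{\rm s}-\lambda(\mu)T/12}$. This is at most $e^{-c(T_{\rm s}+T)}$ for some $c>0$ independent of $T$, and Proposition 1 also controls the intermediate times. Sufficiently separated spikes of any shape can therefore be imposed globally without feedback.

For networks, Theorem 3 shows that placing the target inside a contraction region does not by itself give global regulation. One needs further information on the coupling, a restriction on the initial conditions, or a target that keeps a certifying level.

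## 5 Discussion

The same contraction regions carry different information in a neuron and in a network. An isolated neuron with parameters (2) is reliable as soon as one trial stays in one of them. Over all dissipatively coupled networks of identical neurons, the corresponding level is twice as large, and the elementary quadratic estimate is optimal.

Three limitations should be noted. First, the constants in Theorem 1 are not optimized. For $\mu\ge b\varepsilon$, the term $\log M/\lambda(\mu)$ exceeds the recovery time $1/(b\varepsilon)$ only by a logarithmic factor, but for the standard parameters Corollary 1 still requires pauses of thousands of time units. Second, the two sides of (8) differ asymptotically by the factor $1+1/(3b)$, and the exact constant is not determined. Third, the counterexamples use strong non-symmetric couplings, and those of Theorem 2(i) use large neuron-specific inputs. They delimit what dissipativity alone implies and are not proposed as biological circuits. The optimal level for networks coupled only by gap junctions is left open.

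## Appendix A Proof of Theorem 1

Equations (3) and (4) are invariant under $(r,y,z)\mapsto-(r,y,z)$, so assume $r\le-\sqrt{1+\mu}$. By (4),
$$q\ge-\tfrac34,\qquad q\ge\tfrac1{12}y^2-1.$$
Set
$$\delta:=b\varepsilon<1,\qquad\lambda':=\lambda(\mu)/12,\qquad\rho:=(\varepsilon y^2+z^2)^{1/2}=\sqrt{2\varepsilon}\,d.$$
By uniqueness of solutions, we may assume that $\rho$ never vanishes.

**Step 1: a Lyapunov function.** Let $\chi$ be the indicator function of $\{|z|\le2/\sqrt b\}$, and define
$$\phi(z):=\exp\Big(-\frac2\varepsilon\int_0^z\chi(s)\,\mathrm ds\Big),\qquad\psi(z):=\int_0^z2s\,\phi(s)\,\mathrm ds,\qquad V:=\varepsilon\phi(z)y^2+\psi(z).$$
Without the cutoff $\chi$, $V$ would be the canard first integral of $\dot y=y^2-z$, $\dot z=\varepsilon y$. With the cutoff, $\phi$ is nonincreasing and lies between two positive constants, so $V$ is comparable to $\rho^2$.

Since $\dot z=0$ at almost every time at which $|z|=2/\sqrt b$, the chain rule gives
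$$\dot V=-2\varepsilon\phi(z)D,\qquad D:=y^2\big(q+\chi(z)(y-bz)\big)+bz^2 .$$
We claim that
$$12D\ge\min\{1,\mu+\tfrac12y^2\}\,y^2+bz^2.\tag{A1}$$

*Case $bz^2>4$.* Here $D\ge\frac1{12}y^4-y^2+bz^2$. The claim follows from
$$\tfrac1{12}y^4-\tfrac{13}{12}y^2\ge-\tfrac{169}{48}>-\tfrac{11}{12}bz^2 .$$

*Case $bz^2\le4$ and $y\ge3$.* Here $q+y-bz\ge-\frac34+3-2=\frac14$, which suffices.

*Case $bz^2\le4$ and $y<3$.* Write $r=-1-s$, so that $s\ge0$ and $2s+s^2\ge\mu$. Then $q+y=\frac13y^2+s(2+s-y)$. Since $by^2z\le\frac{11}{12}bz^2+\frac3{11}y^4$,
$$D\ge By^2+\tfrac1{12}bz^2,\qquad B:=\tfrac2{33}y^2+s(2+s-y).$$
If $y\le\frac{11}6$, then $s(2+s-y)\ge s(\frac16+s)\ge\mu/12$, so $12B\ge\mu+\frac12y^2$. If $\frac{11}6<y<3$, then $s(2+s-y)\ge-\frac14\max\{y-2,0\}^2\ge-\frac1{36}y^2$, so $B\ge\frac{13}{396}y^2>\frac1{12}$. This proves (A1).

Even for $\mu=0$, (A1) bounds $\dot V$ by a continuous negative definite function of $(y,z)$ that does not depend on time. Global attractivity follows. It remains to prove (5).

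**Step 2: a change of scale.** Define $\zeta>0$ by $\psi(\zeta)=V$. Since $\psi(z)\ge\psi(|z|)$, we have $\zeta\ge|z|$. For any constant $c$, integration by parts gives
$$\varepsilon\phi(z)y^2=\int_z^\zeta2s\,\phi(s)\,\mathrm ds=\Big[(s^2-c)\phi(s)\Big]_z^\zeta+\int_z^\zeta(s^2-c)\,|\phi'(s)|\,\mathrm ds .$$
The choices $c=0$ and $c=\zeta^2$ yield, respectively,
$$\phi(\zeta)\zeta^2\le\phi(z)\rho^2,\qquad\rho\le\zeta .$$
By (A1), $\varepsilon D\ge\lambda'\rho^2$. Therefore
$$2\zeta\phi(\zeta)\dot\zeta=\dot V\le-2\lambda'\phi(z)\rho^2\le-2\lambda'\phi(\zeta)\zeta^2,$$
that is, $\dot\zeta\le-\lambda'\zeta$.

Let $G:=\{\zeta\le2\rho\}$. If the error lies in $G$ at time $t_*$, then
$$\rho(t)\le2e^{-\lambda'(t-t_*)}\rho(t_*),\qquad t\in[t_*,t_1].\tag{A2}$$
The set $G$ contains the half-line $\{y=0,\ z>0\}$, on which $\zeta=\rho$. It also contains $\{\rho\le\varepsilon/5\}$, because there
$$V\le e^{2\rho/\varepsilon}\rho^2\le4e^{-4\rho/\varepsilon}\rho^2\le\psi(2\rho).$$

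**Step 3: the motion before reaching $G$.** Let $t_*$ be the first time in $G$, or $t_1$ if there is none. Before $t_*$, every zero of $y$ has $z<0$ and hence $\dot y>0$. So once $y$ is positive, it stays positive until $t_*$.

While $y\le0$, we have $q\ge\mu$, so $\dot\rho\le-\lambda(\mu)\rho$. Moreover, at all times,
$$\tfrac{\mathrm d}{\mathrm dt}\rho^2\le-2\delta\rho^2+2\varepsilon\big(2y^2-\tfrac1{12}y^4\big)\le-2\delta\rho^2+24\varepsilon .$$
With $R:=5/\sqrt b$, it follows that $\dot\rho\le-\frac\delta2\rho$ when $\rho\ge R$, and that $\{\rho\le R\}$ is forward invariant. Thus $e^{\lambda't}\rho(t)$ is nonincreasing on $[t_0,t_*]$, except possibly on a single interval $J$ on which $y>0$ and $\varepsilon/5\le\rho\le R$.

On $J$, put $p:=z-\delta y-\frac18|z|$. Since $1+bq\ge\frac14$,
$$\dot p\ge\varepsilon(1+bq)y-\tfrac18(\varepsilon y-\delta|z|)\ge\tfrac\delta8\big(y/b+|z|\big).$$
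From $\delta\le\sqrt\varepsilon\le1/b$ we get $y/b+|z|\ge\max\{\rho,\frac89|p|\}$ and $|p|\le2\rho$. Hence $\dot p\ge\frac\delta9\max\{|p|,\varepsilon/5\}$ and $|p|\le2R$ on $J$. The length of $J$ is therefore at most
$$\int_{-2R}^{2R}\frac{9\,\mathrm dp}{\delta\max\{|p|,\varepsilon/5\}}=\frac{18}\delta\Big(1+\log\frac{10R}\varepsilon\Big).$$
As $\lambda'\le\delta/12$, the quantity $e^{\lambda't}\rho(t)$ grows on $J$ by a factor of at most $(5R/\varepsilon)\,e^{3/2}(10R/\varepsilon)^{3/2}$. Including the factor $2$ from (A2), the total growth is at most
$$\max\{2,\ e^{3/2}(10R/\varepsilon)^{5/2}\}\le(100/\delta)^{5/2}=M.\qquad\blacksquare$$

## Appendix B Proof of Proposition 1

By continuity, $r$ has constant sign on each of the $k$ intervals, so (5) applies on each of them. At all other times, $q\ge-1$ gives $\frac{\mathrm d}{\mathrm dt}d^2\le y^2\le2d^2$. Multiplying the resulting bounds gives
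$$d(t_1)\le M^ke^{-\lambda(\mu)\Delta/12}\,e^{t_1-t_0-\Delta}\,d(t_0).\qquad\blacksquare$$

## Appendix C Proof of Theorem 2

Here and in Appendix D, let
$$F(y):=y\,q(-\theta,y)=(\theta^2-1)y-\theta y^2+\tfrac13y^3 .$$

**Part (i).** Every smooth periodic $r:\mathbb R\to\mathbb R^n$ is the voltage of a periodic trial. To see this, take the periodic solution $\bar w$ of the recovery equations and solve the voltage equations for the inputs. It therefore suffices to find $K$ and a smooth periodic $r$, with all $r_i\le-\theta$, such that the period map of the error system has a nonzero fixed point.

Take $k_{ij}:=\omega\operatorname{sign}(i-j)$ with $\omega>0$. The construction uses strong damping to switch couplings off, as in the Zeno effect (Misra and Sudarshan, 1977).

*Clamping.* For $A\subset\{1,\dots,n\}$ and $R>2$, *mode $A$* means $r_i=-\theta$ for $i\in A$ and $r_i=-R$ otherwise. By (7), $\dot d\le d$. Errors starting in a compact set are thus bounded on bounded time intervals, uniformly in $r$ and $\omega$.

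For $j\notin A$, (4) gives $q_j\ge\Lambda:=R^2/4-1$. Hence
$$|y_j(t)|\le e^{-\Lambda t}|y_j(0)|+C/\Lambda,$$
with $C$ independent of $R$. By Grönwall's lemma, for fixed $\omega$ and $t>0$, the time-$t$ map converges locally uniformly as $R\to\infty$. Its limit sets $y_j=0$ for $j\notin A$, and evolves all other variables with these $y_j$ held at zero.

*The cycle.* Let $\tau>0$. For $i=1,\dots,n$ in turn, apply:

1. mode $\{i\}$ for time $\tau/n$;
2. mode $\{i,i+1\}$ for time $\pi/(2\omega)$ if $i<n$, and mode $\{n,1\}$ for time $3\pi/(2\omega)$ if $i=n$.

Let $R\to\infty$ and then $\omega\to\infty$. Step 2 becomes a plane rotation that moves the value of $y_i$ to the next neuron, with the same sign, and leaves $z$ unchanged. During step 1, the transported value $p$ and the recovery errors obey
$$\dot p=-F(p)-z_i,\qquad\dot z_i=\varepsilon(p-bz_i),\qquad\dot z_j=-b\varepsilon z_j\quad(j\ne i).$$
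The period map therefore converges locally uniformly to the map that sends $y_2,\dots,y_n$ to zero and $(y_1,z)$ to $\Psi_\tau(y_1,z)$, where, locally uniformly,
$$\Psi_\tau=\mathrm{id}+\tau X+O(\tau^2),\qquad X(p,z):=\Big(-F(p)-\frac1n\sum_jz_j,\ \big(\varepsilon(p/n-bz_j)\big)_{j=1}^n\Big).$$

*The fixed point.* The zeros of $X$ are given by $z_j=p/(bn)$ and $F(p)+p/(bn)=0$. By (4) and the hypothesis on $\theta$, the last equation has the simple positive root
$$p^*=\tfrac32\theta+\sqrt{3\big(1-\tfrac14\theta^2-\tfrac1{bn}\big)}.$$
The corresponding zero of $X$ is nondegenerate. Choose a closed ball $U$ around it that contains no other zero and on which $p>0$. For small $\tau$, the map $\mathrm{id}-\Psi_\tau$ has Brouwer degree $\pm1$ on $U$. The identity minus the limiting period map then has degree $\pm1$ on $U\times\{|(y_2,\dots,y_n)|\le1\}$.

Fix such a $\tau$. The degree is unchanged if one takes $\omega$ large and then $R$ large. It is also unchanged if $r$ is then mollified with a sufficiently narrow nonnegative kernel, since the period map depends continuously on bounded $r$ in $L^1$. Mollification preserves periodicity and the bounds $r_i\le-\theta$. The resulting period map has a fixed point with $y_1>0$, as required.

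**Part (ii).** Let $\theta=2\sqrt{1-c/n}$ and suppose $|r_i(t)|\ge\theta$ for all $i$ and $t\ge0$. Changing the signs of $(r_i,y_i,z_i)$ preserves (7) and the equation for $z_i$, so assume $r_i\le-\theta$ for all $i$.

Put $B:=6/(b+\frac13)$ and $\beta:=B/n$. Choose $\eta\in(0,\frac13)$ so small that
$$A:=B(3-\eta)-c(3+\eta)^2,\qquad\gamma:=A-\frac{B^2}4\Big(b+\frac1{3(1-\eta)}\Big)$$
are positive. This is possible because $\gamma=9\big(1/(b+\frac13)-c\big)$ at $\eta=0$. The function $W:=d^2-\frac\beta\varepsilon\sum_iz_i$ is bounded below, and (7) gives
$$-\dot W\ge\sum_i\big(q_iy_i^2+\beta y_i\big)+b\sum_i\big(z_i^2-\beta z_i\big).\tag{C1}$$
The following two bounds hold for all large $n$, uniformly in $r_i\le-\theta$.

*If $y_i\le\eta$*, then $q_i\ge\theta(\theta-\eta)-1\ge3(1-\eta)\ge2$. Hence
$$q_iy_i^2+\beta y_i\ge-\frac{\beta^2}{12(1-\eta)}.$$

*If $y_i>\eta$*, then $q_iy_i^2+\beta y_i\ge A/n$. For $|y_i-3|\le\eta$, this follows from $q_i\ge-c/n$. For $|y_i-3|>\eta$, either $|r_i|\ge2+\eta/3$ or $|y_i+\frac32r_i|\ge\eta/2$. In both cases (4) gives $q_i\ge\eta^2/24$, so $q_iy_i^2\ge\eta^4/24\ge A/n$.

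Since $z_i^2-\beta z_i\ge-\beta^2/4$, (C1) gives $\dot W\le-\gamma/n$ whenever some $y_i$ exceeds $\eta$. If instead all $y_i\le\eta$, then $q_i\ge2$ for all $i$, and
$$-\dot W\ge|y|^2+\tfrac b2|z|^2-n\beta^2\ge b\varepsilon d^2-B^2/n .$$
Thus, for large $n$, $\dot W\le-\gamma/n$ whenever $d^2\ge\eta^2/2$. Every error therefore enters $\{d^2<\eta^2/2\}$. There all $|y_i|<\eta$, so (7) gives $\dot d\le-b\varepsilon d$. The error stays in that set and tends to zero.

Finally, (8) follows from (i), (ii) and $2-2\sqrt{1-s}=s+O(s^2)$. $\blacksquare$

## Appendix D Proof of Theorem 3

The point $v_i=-\theta$, $w_i=(a-\theta)/b$ is an equilibrium, and the errors from it obey
$$\dot y=-F(y)-z+Ky,\qquad\dot z=\varepsilon(y-bz).\tag{D1}$$
For dissipative $K$, it is locally exponentially stable by (7), because $q(-\theta,0)>0$. Note that $F'(y)=(y-\theta)^2-1$, and put
$$\Phi(y):=\int_0^yF=\tfrac{\theta^2-1}2y^2-\tfrac\theta3y^3+\tfrac1{12}y^4 .$$

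The periodic orbit will consist of waves rotating on several rings of neurons. The wave profiles are chosen first, and $K$ is then built from them.

### D.1 Wave profiles

Write $\langle f\rangle$ for the mean of a $2\pi$-periodic function and $f_m$ for its Fourier coefficients. A *profile* is a real even trigonometric polynomial of degree at most $N$. Let $\mathcal A$ be the real vector space of complex sequences $(\alpha_m)_{|m|\le N}$ with $\alpha_{-m}=\overline{\alpha_m}$. For a profile $p$ and $\alpha\in\mathcal A$, define
$$p^\alpha(s):=\sum_mp_m\alpha_me^{\mathrm ims},\qquad g_m(p):=p_m\,(F\circ p)_m,\qquad Q_p(\alpha):=\langle F'(p)(p^\alpha)^2\rangle .$$
The numbers $g_m(p)$ are real and even in $m$. For a finite family of profiles with weights $\gamma_p>0$, set
$$\nu_m:=\sum_p\gamma_pp_m^2,\qquad g_m:=\sum_p\gamma_pg_m(p),\qquad Q:=\sum_p\gamma_pQ_p,$$
$$H(\alpha):=Q(\alpha)-\sum_{m\ne0}g_m|\alpha_m|^2 .$$

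**Lemma 1.** *There are $N\ge1$ and a finite family of profiles with positive integer weights such that:*

*(a) $\nu_m>0$ for $|m|\le N$, $g_m<0$ for $0<|m|\le N$, and $g_0+\nu_0/b<0$;*

*(b) $H$ is positive semidefinite with a one-dimensional kernel;*

*(c) one profile takes both a negative value and a value larger than $\theta+1$.*

*Proof.* The statements are invariant under a common rescaling of the weights, so rational weights suffice. Let $N$ be a large fourth power, and put $\|\alpha\|_*^2:=\sum_{m=1}^N|\alpha_m|^2/m$. Positive constants $c,C$ may depend on $\theta$ and $b$, but not on $N$. Three kinds of profile are used.

*A pulse, which supplies energy.* Since $F(\theta+1)=\frac13(\theta+1)^2(\theta-2)<0$, we can fix $\eta\in(0,1)$ and points $y_-<0$ and $y_+>\theta+1$ with $F(y_\pm)=-\eta$. Both satisfy $F'(y_\pm)>0$. Let $P$ equal $y_+$ on an arc centered at $0$ and $y_-$ elsewhere, with the arc chosen so that $\langle P\rangle=b\eta/2$.

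Let $f$ be the Fejér mean of $P$ of degree $N$, with weight $1$. The standard bounds for Fejér means of a step function are
$$y_-\le f\le y_+,\qquad|f_m|\le C/|m|\quad(m\ne0),\qquad\langle|f-P|\rangle\le CN^{-1}\log N .$$
They give (c) for large $N$. Since $F\circ P\equiv-\eta$, they also give
$$|g_m(f)|\le\frac{C\log N}{N|m|}\quad(m\ne0),\qquad g_0(f)+\frac{f_0^2}b\longrightarrow-\frac{b\eta^2}4.\tag{D2}$$
Furthermore, $F'(f)\ge c-C|f-P|$ and $\langle(f^\alpha)^2\rangle\ge f_0^2\alpha_0^2$, while $\sup|f^\alpha|^2\le C(\alpha_0^2+\|\alpha\|_*^2\log N)$ by the Cauchy-Schwarz inequality. For large $N$, therefore,
$$Q_f(\alpha)\ge c\,\alpha_0^2-CN^{-1}(\log N)^2\|\alpha\|_*^2.\tag{D3}$$

*A small profile, which locks the phases.* Let $\sigma:=\min\{\frac1{90},\frac{\theta-1}5\}$, and define $h$ by
$$h_m:=\sigma\big(N(1+|m|)\big)^{-1/2},\qquad|m|\le N,$$
with weight $N^{3/4}$. Then $\sup|h|\le\sum_mh_m\le5\sigma$. In particular $F'(h)\ge0$, so $Q_h\ge0$. Since $|F(h)|\le C|h|$, Parseval's identity gives
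$$N^{3/4}\Big(h_0^2+\sum_m|g_m(h)|\Big)\le CN^{3/4}\langle h^2\rangle\le CN^{-1/4}\log N.\tag{D4}$$

*Harmonics, which fix the amplitudes.* For $m=1,\dots,N$, take the profile $p(s)=\theta+\sqrt2\cos ms$. Direct computation gives $g_0(p)=\theta F(\theta)$, $g_{\pm m}(p)=-\frac14$, and $g_j(p)=0$ for all other $j$. Since $F'(p)=\cos2ms$,
$$Q_p(\alpha)=\tfrac12\big((\operatorname{Re}\alpha_m)^2-(\operatorname{Im}\alpha_m)^2\big).\tag{D5}$$
Give this profile a rational weight in $[\kappa_m,2\kappa_m]$, where
$$\kappa_m:=4|g_m(f)|+4N^{3/4}|g_m(h)|+N^{-1/2}/m .$$

*Proof of (a).* The harmonics make $\nu_m>0$ for all $|m|\le N$, and $g_m<0$ for $m\ne0$. By (D2) and (D4), $\sum_m\kappa_m\to0$. Hence $g_0+\nu_0/b\to-b\eta^2/4<0$.

*Proof of (b).* For $\alpha_m=\mathrm im$ one has $p^\alpha=p'$. The identity $F'(p)p'=(F\circ p)'$ and Parseval's identity show that this vector is orthogonal to all of $\mathcal A$ for the bilinear form of $H$. It therefore suffices to show that $H$ is positive definite on the complementary hyperplane $\sum_{m=1}^N\operatorname{Im}\alpha_m=0$.

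Write $\alpha=\xi+\mathrm i\varphi$, with $\xi$ real and even in $m$, and $\varphi$ real and odd. Since the profiles are even, $H(\alpha)=H(\xi)+H(\mathrm i\varphi)$. By (a), (D3) and (D5),
$$H(\xi)\ge Q(\xi)\ge c\,\xi_0^2+\big(\tfrac12N^{-1/2}-CN^{-1}(\log N)^2\big)\|\xi\|_*^2,$$
which is positive definite for large $N$.

Next, $H(\mathrm i\varphi)=\sum_p\gamma_pH_p$, where $H_p:=Q_p(\mathrm i\varphi)-\sum_mg_m(p)\varphi_m^2$. For the harmonics, $H_p=0$. By (D2) and (D3), $H_f\ge-CN^{-1}(\log N)^2\|\varphi\|_*^2$. As $h$ has weight $N^{3/4}$, it remains to prove that
$$H_h\ge cN^{-3/2}\|\varphi\|_*^2\qquad\text{whenever }\sum_{m=1}^N\varphi_m=0.\tag{D6}$$
The argument is a quadratic analogue of the linearity test of Blum, Luby and Rubinfeld (1993): a sequence that is nearly additive is nearly linear.

The number $H_h$ is the second derivative at $\tau=0$ of $\big\langle\Phi\big(\sum_mh_me^{\mathrm i\tau\varphi_m}e^{\mathrm ims}\big)\big\rangle$. Expanding $\Phi$ gives
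$$H_h=\tfrac\theta3\Sigma_3-\tfrac1{12}\Sigma_4,\qquad\Sigma_k:=\sum_{m_1+\dots+m_k=0}h_{m_1}\cdots h_{m_k}(\varphi_{m_1}+\dots+\varphi_{m_k})^2,$$
where all indices lie in $[-N,N]$.

In each term of $\Sigma_4$, some $j\in\{2,3,4\}$ has $m_1m_j\le0$, and hence $|m_1+m_j|\le N$. At the cost of a factor $3$, restrict the sum to terms with $l:=m_1+m_2\in[-N,N]$. For these terms,
$$(\varphi_{m_1}+\dots+\varphi_{m_4})^2\le2(\varphi_{m_1}+\varphi_{m_2}+\varphi_{-l})^2+2(\varphi_{m_3}+\varphi_{m_4}+\varphi_l)^2 .$$
If $j+j'=l$, one of $|j|,|j'|$ is at least $|l|/2$. Hence
$$\sum_{j+j'=l}h_jh_{j'}\le2\sqrt2\,h_l\sum_jh_j\le15\sigma h_l.$$
It follows that $\Sigma_4\le180\sigma\Sigma_3\le2\Sigma_3$, and so $H_h\ge\Sigma_3/6$.

For $2\le l\le N$, put $\beta_l:=\varphi_l-\frac2{l-1}\sum_{j=1}^{l-1}\varphi_j$, and let $\Theta:=\sum_{l=2}^Nl^{-1/2}\beta_l^2$. Keeping only the triples $(j,l-j,-l)$ and using the Cauchy-Schwarz inequality,
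$$\Sigma_3\ge\sum_{l=2}^Nh_l^3\sum_{j=1}^{l-1}(\varphi_l-\varphi_j-\varphi_{l-j})^2\ge\sum_{l=2}^Nh_l^3(l-1)\beta_l^2\ge cN^{-3/2}\Theta .$$
The averages $A_l:=\frac2{l(l+1)}\sum_{j=1}^l\varphi_j$ satisfy
$$\varphi_1=A_1,\qquad\varphi_l=\beta_l+lA_{l-1},\qquad A_l-A_{l-1}=\frac{2\beta_l}{l(l+1)},\qquad A_N=0 .$$
Thus $|A_{l-1}|\le2\sum_{j\ge l}|\beta_j|j^{-2}\le C\Theta^{1/2}l^{-5/4}$. This gives $\|\varphi\|_*^2\le C\Theta$, which proves (D6) and the lemma. $\square$

### D.2 The network

Let $L:=4N+1$. For each profile $p$ of Lemma 1 and each $\ell\in\{1,\dots,L\}$, take $\gamma_p$ neurons, and let $n$ be the total number. For $\alpha\in\mathcal A$, let $\iota\alpha\in\mathbb R^n$ assign to those neurons the value $p^\alpha(2\pi\ell/L)$. Give $\mathbb R^n$ the norm $\|y\|^2:=|y|^2/L$ and its inner product. Let $\Pi$ be the orthogonal projection onto $E:=\iota\mathcal A$.

Averaging over $L$ equally spaced points is exact for trigonometric polynomials of degree at most $4N$. Therefore
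$$\|\iota\alpha\|^2=\sum_m\nu_m|\alpha_m|^2,\qquad\frac1L\sum_{i=1}^n\Phi\big((\iota\alpha)_i\big)=\sum_p\gamma_p\langle\Phi(p^\alpha)\rangle.\tag{D7}$$
In particular, $\iota$ is injective. Define operators $S$, $\Gamma$ and $T$ on $E$ by multiplying $\alpha_m$ by, respectively,
$$\mathrm im,\qquad\frac{g_m}{\nu_m},\qquad\frac\varepsilon{b\varepsilon+\mathrm i\omega m},$$
where $\omega>0$. These operators commute, $S$ is skew-symmetric, and $e^{2\pi S}=I$.

The second function in (D7), viewed on $E$, has gradient $\Pi F$ and is invariant under the rotations $e^{sS}$. Hence $\Pi F$ commutes with these rotations on $E$. At $y^*:=\iota(1,\dots,1)$, the gradient is $\Pi F(y^*)=\Gamma y^*$ and the Hessian form is $Q$.

With $\Omega>0$, set
$$K:=(\omega S+\Gamma+T)\Pi-\Omega(I-\Pi).$$
On $E$, the eigenvalues of $K_{\rm sym}$ are $g_m/\nu_m+b\varepsilon^2/(b^2\varepsilon^2+\omega^2m^2)$. By Lemma 1(a), $K_{\rm sym}\prec0$ for large $\omega$.

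### D.3 The stable cycle

Consider first the reduced system corresponding to $\Omega=\infty$, in which $y\in E$:
$$\dot y=-\Pi F(y)-\Pi z+(\omega S+\Gamma+T)y,\qquad\dot z=\varepsilon(y-bz).\tag{D8}$$
The component $(I-\Pi)z$ is decoupled and decays at rate $b\varepsilon$. In the rotating variables $Y:=e^{-\omega tS}y$ and $Z:=e^{-\omega tS}\Pi z$, the other equations become
$$\dot Y=-\Pi F(Y)+(\Gamma+T)Y-Z,\qquad\dot Z=-\omega SZ+\varepsilon(Y-bZ).$$
The point $(y^*,Ty^*)$ is an equilibrium of this system, and it gives a periodic solution of (D8) with $y(t)=e^{\omega tS}y^*$. Its rotations are also equilibria, so the Jacobian $\mathcal J$ there has the eigenvalue $0$.

In the inner product with squared norm $\|Y\|^2+\varepsilon^{-1}\|Z\|^2$, the quadratic form of $\mathcal J$ at $(\iota\alpha,Z)$ equals
$$-H(\alpha)+(g_0+\nu_0/b)\alpha_0^2-b\|Z\|^2+O(\omega^{-2})\|\iota\alpha\|^2 .$$
By Lemma 1(a) and (b), the two largest eigenvalues of the symmetric part of $\mathcal J$ are at most $C\omega^{-2}$ and $-c+C\omega^{-2}$, with $c,C>0$ independent of $\omega$. Fix $\omega$ so large that their sum is negative and $K_{\rm sym}\prec0$.

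The real parts of any two eigenvalues of a matrix, counted with algebraic multiplicity, add up to at most the sum of the two largest eigenvalues of its symmetric part (Fan, 1950). Pairing $0$ with each of the other eigenvalues of $\mathcal J$ shows that $0$ is simple and that all the others have negative real part. The monodromy over the period $2\pi/\omega$ is $e^{2\pi\mathcal J/\omega}$ on $E\times E$. All nontrivial Floquet multipliers of the periodic solution of (D8) therefore lie strictly inside the unit circle.

Finally, in (D1) the component $y_\perp:=(I-\Pi)y$ obeys
$$\Omega^{-1}\dot y_\perp=-y_\perp-\Omega^{-1}(I-\Pi)(F(y)+z),$$
and the other equations do not involve $\Omega$. This is a smooth singularly perturbed system with normally attracting critical manifold $\{y_\perp=0\}$ and reduced flow (D8). For such a system, a hyperbolic attracting periodic orbit of the reduced flow persists, for all sufficiently small values of the singular parameter, as a hyperbolic attracting periodic orbit that converges to the reduced one (Fenichel, 1979).

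For large $\Omega$, (D1) thus has an exponentially orbitally stable periodic orbit close to the one found above. On the reduced orbit, each neuron runs through all values of its profile. By Lemma 1(c), some voltages $v_i=y_i-\theta$ take values both below $-1$ and above $1$, and these strict inequalities persist for large $\Omega$. $\blacksquare$
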